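# Discrete Optimization of Distribution-Invariant Coherent Risk Functions

Claude

*Autonomous unpublished manuscript*

We study how closely a distribution-invariant coherent risk function $\rho$ can be minimized over a combinatorial set when costs are additive, nonnegative, and listed for finitely many equally likely scenarios. For selections, spanning trees, and matroid bases, the approximation threshold is $\sup_{X\ge0}\rho(\Pi X)/\rho(X)$, where $\Pi$ is an independent Poisson variable with mean one. Every smaller ratio is NP-hard. Every larger ratio is attained by a randomized algorithm, in subexponential time for all $\rho$, and in polynomial time for classes that include the spectral and mean-semideviation risk functions. For paths, assignments, and source–sink cuts, the threshold is $\sup_{X\ge0}\rho(X)/\mathbb E[X]$, and it is attained by minimizing the expected cost. For assignments and paths, we also obtain a polylogarithmic ratio for every such $\rho$ in randomized quasi-polynomial time.

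*Key words:* risk measures; combinatorial optimization; increasing convex order; nonanticipativity; hardness of approximation
*MSC2020 subject classification:* Primary: 90C15, 90C27; secondary: 68W25, 68Q17, 91G70
*OR/MS subject classification:* Primary: stochastic programming; secondary: risk

## 1. Introduction.

Many decisions under uncertainty are discrete: a route, a spanning network, an assignment, or a choice of projects. When costs are additive, minimizing the expected cost is no harder than solving a deterministic problem. Our objective is to determine what is lost when the expectation is replaced by a risk function.

Let $\rho$ be a real-valued function of bounded random costs on an atomless probability space. Throughout the paper we impose the following conditions:

(A1) **Convexity:** $\rho(aX+(1-a)Y)\le a\rho(X)+(1-a)\rho(Y)$ for $a\in[0,1]$.
(A2) **Monotonicity:** $X\le Y$ implies $\rho(X)\le\rho(Y)$.
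(A3) **Translation equivariance:** $\rho(X+a)=\rho(X)+a$ for $a\in\mathbb R$.
(A4) **Positive homogeneity:** $\rho(aX)=a\rho(X)$ for $a>0$.
(A5) **Distribution invariance:** $\rho(X)$ depends only on the distribution of $X$.

The first four are the coherence axioms of Artzner et al. [3].

Let $\Omega$ consist of $N$ equally likely scenarios, and let $E$ be a set of $n$ elements with explicitly listed costs $c_e\colon\Omega\to\mathbb Q_+$. For a nonempty family $S$ of subsets of $E$, we consider the problem

$$\operatorname*{Min}_{z\in S}\ \rho(F(z)),\qquad F(z):=\sum_{e\in z}c_e. \tag{1.1}$$

One class of examples is formed by the bases of a matroid, given by an independence oracle. It includes spanning trees and *selections*, that is, all subsets of a prescribed size. The other examples are source–sink paths, source–sink cuts, and *assignments*, that is, perfect matchings of a bipartite graph. Parallel edges are allowed.

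Ruszczyński and Shapiro [25] developed the theory of minimizing $\rho(F(z))$ over convex sets. Under continuity assumptions, they showed that an optimal solution also minimizes an expectation with respect to a changed measure, and that the nonanticipativity constraints can be dualized without a gap. Neither conclusion holds for general discrete sets. It is then natural to ask how much better than the risk-neutral solution an efficient algorithm can do, and how the answer depends on $\rho$.

Several special cases have been investigated. For the worst-case cost, see the survey by Aissi et al. [1]. Kasperski and Zieliński [17] bounded the error of the risk-neutral solution for ordered weighted averages. For the conditional value at risk with tail probability $\alpha$, this method gives the ratio $1/\alpha$, and exact minimization is strongly NP-hard (see Jackiewicz et al. [14]).

The closest results concern expected convex costs and $\mathcal L_p$ norms. Makarychev and Sviridenko [20] obtained Poisson approximation factors by a decoupling inequality, and Paccagnan and Gairing [23] proved the optimality of such factors in congestion games. For paths, quasi-polynomial algorithms are due to Makarychev et al. [21] for $\mathcal L_p$ norms and to Li et al. [19] for the worst case. Carlson et al. [6] proved nearly matching lower bounds. The higher-order Bell numbers that occur in [6, 21] are the moments of the branching variables used below.

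Our main contribution is the determination of the approximation threshold of (1.1) for every $\rho$ satisfying (A1)–(A5). In the following table, $\Pi$ is a Poisson variable with mean one, independent of $X\ge0$.

| Feasible set | Threshold | Value for $\mathrm{CVaR}_{0.05}$ |
|---|---|---|
| Selections, spanning trees, matroid bases | $\kappa_1(\rho)=\sup_X\rho(\Pi X)/\rho(X)$ | $3.466\ldots$ |
| Paths, assignments, cuts | $\kappa_\infty(\rho)=\sup_X\rho(X)/\mathbb E[X]$ | $20$ |

Every ratio below the threshold is NP-hard. The second threshold is attained by the risk-neutral solution. Thus, for paths, assignments, and cuts, it is NP-hard to guarantee a better constant than the one obtained by ignoring risk.

Every ratio above the first threshold is attained by a randomized algorithm. Its running time is polynomial if $\kappa_\infty(\rho)<\infty$, if $\rho$ is concave in the distribution, or if $\rho$ is a mean-semideviation. This covers all coherent examples of [25, §4]. For arbitrary $\rho$, we prove only the time bound $2^{L^{o(1)}}$, where $L$ is the input length, and we do not know whether polynomial time suffices.

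Section 2 collects facts on the increasing convex order. In §3, we relax the nonanticipativity constraints and round the relaxation. That section builds on [20] and controls the cost averaged over the rounding. In §4, we obtain a *single* base whose cost is dominated in the increasing convex order, which is what a general risk function requires. Section 5 contains lower bounds for entire cost distributions. The thresholds are derived, and evaluated in examples, in §6. In §7, we give a randomized quasi-polynomial algorithm with a polylogarithmic ratio for assignments and every $\rho$. The earlier ratios known to us for worst-case assignment are polynomial in $n$ or $N$.

We use the following conventions. The function $\rho$ and the accuracy $\varepsilon$ are fixed. Our algorithms evaluate $\rho$ only to choose the best member of a list. A randomized algorithm *attains the ratio* $a$ if, with probability at least $1/2$, its solution has value at most $a$ times the optimum. The ratio $a$ is *NP-hard* if, for some $\theta>0$, it is NP-hard to distinguish optimal values at most $\theta$ from optimal values greater than $a\theta$.

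## 2. Risk functions and the increasing convex order.

From now on, random costs are nonnegative and integrable, and the factors in a product such as $\Pi X$ are independent. We index the conditional value at risk by its tail probability:

$$\mathrm{CVaR}_\alpha(X):=\min_{t\ge0}\{t+\alpha^{-1}\mathbb E[X-t]_+\},\qquad \alpha\in(0,1]. \tag{2.1}$$

The next result is due to Kusuoka [18], whose continuity assumption was removed by Jouini et al. [15]. See also [12, §4.5].

**Theorem 2.1 (Kusuoka).** *Under* (A1)–(A5), *there is a set $\mathfrak M$ of probability measures on $(0,1]$ such that*

$$\rho(X)=\sup_{\mu\in\mathfrak M}\int\mathrm{CVaR}_\alpha(X)\,d\mu(\alpha). \tag{2.2}$$

For unbounded $X$, we define $\rho(X)\in[0,\infty]$ by (2.2). This agrees with the limit of $\rho(\min\{X,k\})$ as $k\to\infty$. We call $\rho$ *concave in the distribution* if its value at a mixture of distributions is at least the corresponding average of its values. By (2.1), this holds for every spectral risk function, that is, whenever $\mathfrak M$ is a singleton.

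Let $\mathcal U$ be the set of convex nondecreasing functions $u\colon\mathbb R_+\to\mathbb R_+$ with $u(0)=0$. These functions are superadditive, and $au(y)\le u(ay)$ for $a\ge1$. We write $X\preceq Y$ if $\mathbb Eu(X)\le\mathbb Eu(Y)$ for all $u\in\mathcal U$. This is the increasing convex order [22]. It suffices to test the functions $[y-t]_+$, $t\ge0$. The order is preserved by mixtures, by independent sums, and by multiplication by an independent factor. It implies $\rho(X)\le\rho(Y)$; compare [25, Theorem 5.1].

If $Y_1,\dots,Y_k$ are identically distributed and $a_i\ge0$, Jensen's inequality gives

$$\sum_i a_iY_i\preceq\Big(\sum_i a_i\Big)Y_1. \tag{2.3}$$

By conditioning, $k$ and the weights may be random, provided that they are independent of the $Y_i$. We shall also use the inequality

$$\mathrm{CVaR}_\alpha(ZX)\le \mathrm{CVaR}_\alpha(Z)\,\mathrm{CVaR}_\alpha(X). \tag{2.4}$$

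Indeed, $ZX\le tZ+Z[X-t]_+$, so the left side is at most $t\,\mathrm{CVaR}_\alpha(Z)+\alpha^{-1}\mathbb E[Z]\,\mathbb E[X-t]_+$. Now use $\mathbb E[Z]\le\mathrm{CVaR}_\alpha(Z)$ and minimize over $t$.

Denote by $\mathcal C(W)$ the sum of $\Pi$ independent copies of $W$. The following is a form of the decoupling inequality of Makarychev and Sviridenko [20].

**Lemma 2.1.** *Let $W=(W_1,\dots,W_k)$ be a discrete nonnegative random vector, and let $W_1',\dots,W_k'$ be independent with the same marginal distributions. Then $\sum_iW_i'\preceq\mathcal C(\sum_iW_i)$.*

*Proof.* Superadditivity of $u\in\mathcal U$ and $\mathbb E[\Pi]=1$ give $W_i\preceq\mathcal C(W_i)$. The sum of independent variables $\mathcal C(W_i)$ has the distribution of $\sum_w\sum_i w_i\Pi_{w,i}$. Here $w$ runs over the values of $W$, and the $\Pi_{w,i}$ are independent Poisson variables with means $P(W=w)$. By (2.3), this sum is dominated by $\sum_w(\sum_iw_i)\Pi_{w,1}$, which has the distribution of $\mathcal C(\sum_iW_i)$. □

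Set $Z_0:=1$ and $Z_d:=\mathcal C(Z_{d-1})$. Thus $Z_1=\Pi$, and $Z_d$ is the size of generation $d$ of a critical Poisson branching process. We have $\mathbb E[Z_d]=1$, $\mathbb E[Z_d^2]=d+1$, and $P(Z_d>0)\to0$. Define

$$\kappa_d(\rho):=\sup_X\frac{\rho(Z_dX)}{\rho(X)},\qquad \kappa_\infty(\rho):=\sup_X\frac{\rho(X)}{\mathbb E[X]}, \tag{2.5}$$

where $X$ ranges over nonzero, nonnegative, rational-valued variables on finite uniform probability spaces. Infinite values are allowed.

**Proposition 2.1.** *We have $\kappa_d(\rho)\uparrow\kappa_\infty(\rho)=\sup_{\mu\in\mathfrak M}\int\alpha^{-1}d\mu(\alpha)$. Moreover, $\kappa_1(\rho)>1$ unless $\rho$ is the expectation.*

*Proof.* Let $\Lambda$ be the last supremum. Since $\mathbb E[X]\le\rho(X)\le\Lambda\mathbb E[X]$, all the constants in (2.5) are at most $\Lambda$. They are nondecreasing in $d$, because $Z_{d-1}\preceq\mathcal C(Z_{d-1})$.

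If $\mathbb E[Y]=1$ and $P(Y>0)=q$, then $\mathrm{CVaR}_\alpha(Y)\ge1/\max\{\alpha,q\}$. By monotone convergence, $\rho(Y)\to\Lambda$ as $q\to0$. Taking for $Y$ normalized indicators, and then the variables $Z_d$, proves the first assertion. The second follows from $\mathrm{CVaR}_\alpha(\Pi)>1$ for $\alpha<1$. □

## 3. Relaxation of nonanticipativity constraints.

**3.1. Benchmarks.** Fix $\varepsilon\in(0,1/2]$ with $1/\varepsilon$ an integer, and put $D:=n^2N/\varepsilon$. We first enumerate approximations to all possible cost distributions. A similar enumeration is used for symmetric norms by Chakrabarty and Swamy [9].

A *benchmark* consists of a set $E'\subset E$, a unit $\eta>0$, and a nonzero integer-valued variable $\bar X$ on $\Omega$ with $0\le\bar X\le2D$. It determines integer costs $c'_e:=\lceil c_e/\eta\rceil$ and their sums $F'(A):=\sum_{e\in A}c'_e$. We require $F'(E')\le D$. Note that $F\le\eta F'$. The benchmark *fits* $z\in S$ if

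$$z\subset E',\qquad F'(z)\preceq_{\rm st}\bar X,\qquad \eta\bar X\preceq(1+\varepsilon)^3F(z), \tag{3.1}$$

where $\preceq_{\rm st}$ is the usual stochastic order.

**Lemma 3.1.** *In polynomial time one can list benchmarks so that every $z\in S$ with $F(z)\not\equiv0$ is fitted by one of them.*

*Proof.* Let $C$ be the largest cost of an element of $z$ in any scenario. There are at most $nN$ possible values of $C$. Let $E'$ consist of the elements whose costs never exceed $C$, and set $\eta:=\varepsilon C/(nN)$. Then $F'(E')\le D$. Since $\mathbb E[F(z)]\ge C/N$, Jensen's inequality gives

$$\eta F'(z)\le F(z)+\varepsilon\mathbb E[F(z)]\preceq(1+\varepsilon)F(z).$$

Consider the grid formed by $0$ and the numbers $\lfloor(1+\varepsilon)^i\rfloor$, $i\ge0$. Rounding a nonnegative integer up to this grid multiplies it by at most $1+\varepsilon$. Round the values of $F'(z)$ in this way. Then, for each positive grid point $g$, round up the number of scenarios with value at least $g$, capping the result at $N$. These counts define $\bar X$. We have $F'(z)\preceq_{\rm st}\bar X$ and

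$$\mathbb Eu(\bar X)\le(1+\varepsilon)\mathbb Eu((1+\varepsilon)F'(z))\le\mathbb Eu((1+\varepsilon)^2F'(z)),\qquad u\in\mathcal U.$$

This proves (3.1). The counts form a nonincreasing sequence whose length and number of possible entries are $O(\varepsilon^{-1}\log D)$. There are $D^{O(1/\varepsilon)}$ such sequences. □

Solutions with $F(z)\equiv0$ need no benchmark. We include a risk-neutral optimum in every list of candidates, and it has zero cost in that case.

**3.2. The relaxation and its rounding.** A *series-parallel network of depth* $0$ is a single arc. A network of depth $d$ is a series composition of blocks, each of which is a parallel composition of networks of depth $d-1$. Compositions with one member are allowed. In this subsection, $S$ is either the family of source–sink paths of such a network, or the family of bases of a matroid. In the latter case we put $d=1$.

We let each scenario $\omega$ choose its own random set $A_\omega\subset E'$, which must be a path in the network case. Nonanticipativity is required only in expectation. Writing $X^\circ$ for the cost $F'(A_\omega)(\omega)$ at a uniformly drawn $\omega$, we impose

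$$x\in\operatorname{conv}S,\qquad P(e\in A_\omega)=x_e\ \ (e\in E,\ \omega\in\Omega),\qquad X^\circ\preceq_{\rm st}\bar X. \tag{3.2}$$

Here sets are identified with their incidence vectors. Relaxations of this type are the primal counterparts of the dualization of nonanticipativity in Carøe and Schultz [7] and in [25, §8]. If the benchmark fits $z$, then $x=z$ and $A_\omega\equiv z$ satisfy (3.2).

System (3.2) can be solved in polynomial time. Subsets of $E'$ are the paths of a chain with two parallel arcs for each element, so in both cases $A_\omega$ is a random path in an acyclic network. Represent it by a unit flow in the expanded network whose nodes also record the accumulated integer cost. The marginals and the cost distribution are linear in this flow. Finally, matroid base polytopes admit polynomial-time separation [13].

In a network, we round $x$ by a random walk from the source, with transition probabilities proportional to $x$.

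**Lemma 3.2.** *Let $A$ be a random path with arc marginals $x$ in a series-parallel network of depth $d$, and let $\hat z$ be the path of this random walk. Then $a(\hat z)\preceq Z_d\,a(A)$ for every additive nonnegative arc cost $a$.*

*Proof.* The case $d=0$ is trivial. For $d\ge1$, let $A_i$ be the part of $A$ in block $i$. The walk treats the blocks independently. It enters each branch with the same probability as $A$, and then follows the marginals of $A$ conditioned on that branch. By induction and mixing, its cost in block $i$ is dominated by $Z_{d-1}a(A_i)$.

Apply Lemma 2.1 to these variables, coupled through one $A$ and one $Z_{d-1}$. With superscripts denoting independent copies, (2.3) gives

$$a(\hat z)\preceq\sum_{j=1}^{\Pi}Z_{d-1}^{(j)}\,a(A^{(j)})\preceq Z_d\,a(A).\qquad\square$$

For a matroid, let $R$ contain each element $e$ independently with probability $x_e$. Lemma 2.1 and (2.3), applied in each scenario, show that

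$$F'(R)\preceq\Pi X^\circ\preceq\Pi\bar X. \tag{3.3}$$

Here $F'(R)$ is a function of both $R$ and $\omega$. Randomized pipage rounding (Calinescu et al. [5]; see also [10]) produces from $x$, in polynomial time, a random base $\hat z$ with marginals $x$ such that

$$\mathbb E\Psi(\hat z)\le\mathbb E\Psi(R)\quad\text{for every supermodular set function }\Psi. \tag{3.4}$$

We denote averaging over scenarios alone by $\mathbb E_\Omega$. For $u\in\mathcal U$, the set function $A\mapsto\mathbb E_\Omega u(F'(A))$ is nondecreasing and supermodular.

**Proposition 3.1.** *Let $S$ be as above, let $\rho$ be concave in the distribution, and let $\kappa_d(\rho)<\infty$. Then the ratio $(1+\varepsilon)^4\kappa_d(\rho)$ is attained in randomized polynomial time.*

*Proof.* Solve and round (3.2) for every benchmark for which it is feasible, and consider a benchmark that fits an optimal $z$. By Lemma 3.2, or by (3.3)–(3.4), the distribution of $F'(\hat z)$ mixed over the rounding is dominated by $Z_d\bar X$. Concavity and (3.1) yield

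$$\mathbb E\rho(F(\hat z))\le\eta\rho(Z_d\bar X)\le(1+\varepsilon)^3\kappa_d(\rho)\rho(F(z)).$$

By Markov's inequality, one rounding succeeds with probability at least $\varepsilon/2$. It remains to take the best of $2/\varepsilon$ independent roundings. □

## 4. Rounding in the increasing convex order.

Without concavity, the mixed distribution can have smaller risk than every base in the mixture. We need a single base that satisfies many expected-disutility inequalities at once. In this section, $S$ is the family of bases of a matroid.

We enumerate large elements and use concentration for the others, as Chekuri et al. [10] do for several submodular objectives. Two additional facts are needed. First, the Poisson factor bounds the number of large elements uniformly over $u\in\mathcal U$. Second, the following concentration inequality requires no growth condition on $u$.

**Lemma 4.1.** *Let $u\in\mathcal U$ and $b>0$, and let $J\ge1$ and $m\ge12J^2/\varepsilon^3$ be integers. Let $R$ have independent inclusions with probabilities $x_e$. Suppose that $\mathbb Eu(F'(R))\le b$, and that $\mathbb E_\Omega u(mc'_e)\le b$ whenever $0<x_e<1$. Then*

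$$\mathbb E\Big[\mathbb E_\Omega u\Big(\frac{F'(R)}{1+\varepsilon}\Big)-(1+\varepsilon)b\Big]_+\le2^{-J}b. \tag{4.1}$$

*Proof.* Fix $\beta\ge(1+\varepsilon)b$, and consider the monotone seminorm

$$\|Y\|:=\inf\{\tau>0:\ \mathbb E_\Omega u(|Y|/\tau)\le\beta\}.$$

Put $g(A):=\|F'(A)\|$. Markov's inequality gives $P(g(R)\le1)\ge\varepsilon/2$.

Let $R^\circ:=\{e\in R:x_e<1\}$ and $\Delta_e:=g(R)-g(R\setminus\{e\})$. For $e\in R^\circ$, we have $0\le\Delta_e\le\|c'_e\|\le1/m$. If $k=|R^\circ|>0$, the average of the vectors $F'(R\setminus\{e\})$, $e\in R^\circ$, is at least $(1-1/k)F'(R)$. Convexity and monotonicity of the seminorm give $\sum_{e\in R^\circ}\Delta_e\le g(R)$. Hence

$$\sum_{e\in R^\circ}\Delta_e^2\le g(R)/m.$$

Set $\delta:=\varepsilon/J$. For $\tau\in[1,1+\varepsilon-\delta]$, let $f:=\min\{[g-\tau]_+,\delta\}$. For $e\in R^\circ$, the difference $f(R)-f(R\setminus\{e\})$ lies in $[0,\Delta_e]$. It vanishes unless $\tau<g(R)\le\tau+\delta+1/m$, and the last number is at most $3$. The Efron–Stein inequality [4, Theorem 3.1] therefore gives

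$$\operatorname{Var}f(R)\le\mathbb E\sum_{e\in R^\circ}\big(f(R)-f(R\setminus\{e\})\big)^2\le\frac3m\,P(g(R)>\tau).$$

Comparing two independent copies of $R$, we also have

$$\operatorname{Var}f(R)\ge\delta^2P(g(R)\le\tau)\,P(g(R)>\tau+\delta)\ge\frac{\varepsilon\delta^2}{2}P(g(R)>\tau+\delta).$$

Thus $P(g(R)>\tau+\delta)\le\frac12P(g(R)>\tau)$. After $J$ steps we obtain $P(g(R)>1+\varepsilon)\le2^{-J}P(g(R)>1)$, which means that

$$P\Big(\mathbb E_\Omega u\Big(\frac{F'(R)}{1+\varepsilon}\Big)>\beta\Big)\le2^{-J}P\big(\mathbb E_\Omega u(F'(R))>\beta\big).$$

Integration over $\beta\ge(1+\varepsilon)b$ proves (4.1). □

**Proposition 4.1.** *Consider a benchmark that fits some base, and functions $u_1,\dots,u_r\in\mathcal U$ with $b_j:=\mathbb Eu_j(\Pi\bar X)\in(0,\infty)$. Let $J:=\lceil\log_2(2r/\varepsilon)\rceil$ and $m:=12J^2/\varepsilon^3$. By solving and rounding at most $(n+1)^{4r\,m!}$ systems* (3.2), *with some coordinates of $x$ fixed, one obtains a list of bases which, with probability at least $1/2$, contains $\hat z\subset E'$ such that*

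$$\mathbb E_\Omega u_j\big(F'(\hat z)/(1+\varepsilon)^3\big)\le b_j,\qquad j=1,\dots,r. \tag{4.2}$$

*Proof.* Call $e\in E'$ *large* if, for some $j$,

$$\mathbb E_\Omega u_j(mc'_e)>\frac{\mathbb Eu_j(m\bar X)}{3\,m!}.$$

Let the benchmark fit $z$. By superadditivity,

$$\sum_{e\in z}\mathbb E_\Omega u_j(mc'_e)\le\mathbb E_\Omega u_j(mF'(z))\le\mathbb Eu_j(m\bar X).$$

Thus $z$ has fewer than $4r\,m!$ large elements. Since $P(\Pi=m)>1/(3\,m!)$, every element of $E'$ that is not large satisfies $\mathbb E_\Omega u_j(mc'_e)\le b_j$ for all $j$. The slack in these two estimates allows the $u_j$ to be evaluated with a small relative error.

For each set $H$ of at most $4r\,m!$ large elements, fix $x_e=1$ on $H$ and $x_e=0$ on the remaining large elements. At least one of the resulting systems is feasible, namely the one corresponding to $z$. For any solution of it, (3.3) shows that Lemma 4.1 applies to every $u_j$. Consider

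$$\Psi(A):=\sum_{j=1}^r\Big[\frac1{b_j}\mathbb E_\Omega u_j\Big(\frac{F'(A)}{1+\varepsilon}\Big)-(1+\varepsilon)\Big]_+ .$$

A convex nondecreasing function of a nondecreasing supermodular function is supermodular. Hence (3.4) and (4.1) give $\mathbb E\Psi(\hat z)\le r2^{-J}\le\varepsilon/2$.

With probability at least $1/2$, we have $\Psi(\hat z)\le\varepsilon$. In that case $\mathbb E_\Omega u_j(F'(\hat z)/(1+\varepsilon))\le(1+\varepsilon)^2b_j$ for all $j$. Dividing the argument by $(1+\varepsilon)^2$ yields (4.2). □

We can now state a guarantee that does not involve the risk function.

**Theorem 4.1.** *For every fixed $\varepsilon>0$, there is a randomized algorithm, running in time $2^{L^{o(1)}}$, that produces a list of matroid bases with the following property. With probability at least $1/2$, for every base $z$ the list contains $\hat z$ such that*

$$F(\hat z)\preceq(1+\varepsilon)\,\Pi\,F(z). \tag{4.3}$$

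*Proof.* For each benchmark, apply Proposition 4.1 to the functions $[y-t_j]_+$, where $t_0=0$ and $t_j=\varepsilon(1+\varepsilon)^{j-1}$, stopping at the first $t_j\ge D$. Suppose that (4.2) holds, and put $Y:=F'(\hat z)/(1+\varepsilon)^3$ and $W:=\Pi\bar X$.

For $t\in[t_j,t_{j+1}]$ with $j\ge1$,

$$\mathbb E[Y-t]_+\le\mathbb E[W-t_j]_+\le\mathbb E[(1+\varepsilon)W-t]_+ .$$

The same inequalities hold for $j=0$, because $W$ is integer valued. For $t\ge D$, the left side is zero. Thus $Y\preceq(1+\varepsilon)W$. If the benchmark fits $z$, then (3.1) gives $F(\hat z)\preceq(1+\varepsilon)^7\Pi F(z)$, which is (4.3) after a change of $\varepsilon$.

Repeating the procedure $n+1$ times makes the failure probability for each of the at most $2^n$ bases at most $2^{-n-1}$. Finally, $r=O(\log L)$ and $m=O((\log\log L)^2)$, so that $r\,m!\log(n+1)=L^{o(1)}$. □

The running time becomes polynomial when a bounded number of test functions is enough to control $\rho$. The next lemma describes one such situation.

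**Lemma 4.2.** *Suppose that $\kappa_\infty(\rho)<\infty$. There is an integer $K$, depending only on $\rho$ and $\varepsilon$, with the following property. If $\mathbb E[W]=1$ and $\mathbb E[Y-t]_+\le\mathbb E[W-t]_+$ for $t=0,1/K,2/K,\dots,K$, then $\rho(Y)\le(1+\varepsilon)\rho(W)$.*

*Proof.* Put $\ell_X(\alpha):=\alpha\,\mathrm{CVaR}_\alpha(X)$. This function is concave and nondecreasing, and $0\le\ell_W\le1$. For $\alpha\ge1/K$, the minimum in (2.1) for $W$ is attained at some $t\le K$. Rounding $t$ up to the grid gives

$$\ell_Y(\alpha)\le\ell_W(\alpha)+1/K,\qquad\alpha\ge1/K.$$

Suppose that for every $K$ there is a counterexample $(Y_K,W_K)$. Along a subsequence, $\ell_{W_K}$ converges to a nondecreasing function $\ell$, uniformly on every interval $[\alpha_0,1]$ with $\alpha_0>0$. Given $\gamma>0$, choose $\alpha_0$ with $\ell(\alpha_0)\le\ell(0+)+\gamma$. By monotonicity, $\ell_{Y_K}\le\ell+2\gamma$ on all of $(0,1]$ for large $K$.

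Let $Q:=\sup_{\mu\in\mathfrak M}\int\ell(\alpha)\alpha^{-1}d\mu(\alpha)$, which is finite. Proposition 2.1 gives $\limsup\rho(Y_K)\le Q+2\gamma\kappa_\infty(\rho)$, and Fatou's lemma gives $Q\le\liminf\rho(W_K)$. For small $\gamma$, this contradicts $\rho(Y_K)>(1+\varepsilon)\rho(W_K)\ge\rho(W_K)+\varepsilon$. □

## 5. Lower bounds for cost distributions.

We show that the factors $Z_d$ cannot be avoided. An instance of *label cover* is a biregular bipartite graph with sides $V$ and $V'$, together with a map $\pi_{vw}\colon\Sigma\to\Gamma$ for each edge. A labeling assigns elements of $\Sigma$ to $V$ and elements of $\Gamma$ to $V'$. It satisfies the edge $vw$ if $\pi_{vw}$ maps the label of $v$ to the label of $w$.

By the PCP theorem [2] and parallel repetition [24], for every $\delta>0$ there are finite alphabets $\Sigma,\Gamma$ for which the following two cases are NP-hard to distinguish. In the *positive* case, some labeling satisfies all edges. In the *negative* case, no labeling satisfies more than a fraction $\delta$ of the edges.

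One level of our reduction is the partition system of Feige [11]. Recursive substitution of networks was used for worst-case and $\mathcal L_p$ costs in [6, 16]. Here we keep track of the whole cost distribution.

**Theorem 5.1.** *Fix $d\ge1$ and $\gamma>0$. For paths in series-parallel networks of depth $d$, it is NP-hard to distinguish between the following cases:*

(a) *some $z\in S$ has $F(z)\equiv1$;*

(b) *every $z\in S$ satisfies $\mathbb E[F(z)-t]_+\ge\mathbb E[Z_d-t]_+-\gamma$ for all $t\ge0$.*

*For $d=1$, the same is true for selections.*

*Proof.* We shall choose a large integer $k$, and then a small $\delta$. Draw $w\in V'$ uniformly, draw $k$ independent uniform neighbors $v_1,\dots,v_k$ of $w$, and write $\pi_i:=\pi_{v_iw}$. In the negative case, any two labelings $\sigma,\sigma'$ of $V$ satisfy

$$P\big(\pi_i(\sigma(v_i))=\pi_j(\sigma'(v_j))\big)\le\delta,\qquad i\ne j. \tag{5.1}$$

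Indeed, label $V$ by $\sigma$, and label each $w$ by projecting $\sigma'$ from a random neighbor. The expected fraction of satisfied edges is the left side of (5.1).

*Construction.* Let $G_0$ be one arc with cost $1$ in a single scenario. The network $G_d$ has one block for each $v\in V$. This block is the parallel composition of copies $G_{d-1}^{v,a}$ of $G_{d-1}$, one for each $a\in\Sigma$.

A scenario of $G_d$ consists of $(w,v_1,\dots,v_k)$, a uniformly random map $h\colon\Gamma\to\{1,\dots,k\}$, and independent scenarios $\omega_1,\dots,\omega_k$ of $G_{d-1}$. In this scenario, the copy of the arc $e$ in $G_{d-1}^{v,a}$ has cost

$$\sum_{i=1}^k\mathbb 1\{v_i=v,\ h(\pi_i(a))=i\}\,c_e(\omega_i).$$

The scenarios are equally likely, and the instance has polynomial size for fixed $d$, $k$, and $\delta$.

A path $z$ of $G_d$ consists of a labeling $\sigma$ of $V$ and a path $z_v$ of $G_{d-1}$ for every $v$. With $b_i:=\pi_i(\sigma(v_i))$, its cost is

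$$F(z)=\sum_{i=1}^k\mathbb 1\{h(b_i)=i\}\,F(z_{v_i})(\omega_i). \tag{5.2}$$

In the positive case, use a satisfying labeling at every level. All the $b_i$ then coincide, so exactly one indicator in (5.2) equals one. By induction, (a) holds.

*Paths in the negative case.* Let $\tau_d$ be the largest total variation distance between the cost distribution of a path of $G_d$ and the distribution of $Z_d$. By (5.1), the $b_i$ are distinct with probability at least $1-k^2\delta$.

Condition on such a tuple $(w,v_1,\dots,v_k)$. The indicators in (5.2) are independent Bernoulli variables with mean $1/k$. The subpath costs are independent of them and of each other. Replacing one subpath cost by a copy of $Z_{d-1}$ changes the distribution by at most $\tau_{d-1}/k$. Replacing the binomial number of active terms by $\Pi$ changes it by at most $1/k$. Hence

$$\tau_d\le\tau_{d-1}+1/k+k^2\delta,\qquad\tau_0=0.$$

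By a maximal coupling and the Cauchy–Schwarz inequality,

$$\mathbb E[Z_d-t]_+-\mathbb E[F(z)-t]_+\le\sqrt{(d+1)\tau_d}.$$

This proves (b) for suitable $k$ and $\delta$.

*Selections.* Use the arcs and costs of $G_1$, but allow every set of $|V|$ arcs. The positive case is unchanged. In the negative case, let $\Sigma_v$ be the set of labels chosen at $v$, and put $y:=k^{-1}\sum_i|\Sigma_{v_i}|$. Biregularity gives $\mathbb E[y]=1$. Given $(w,v_1,\dots,v_k)$, the mean of $F(z)$ is $y$.

Fix $t\ge0$. Let $g(y):=\mathbb E[\Pi_y-t]_+$, where $\Pi_y$ is Poisson with mean $y$. The function $g$ is convex, since $g''$ is an expected second difference of $[\,\cdot-t]_+$. Let $Q$ denote the conditional expectation of $[F(z)-t]_+$ given $(w,v_1,\dots,v_k)$. There are three possibilities.

If $y>k$, Jensen's inequality gives $Q\ge[y-t]_+\ge g(y)-\sqrt y\ge g(y)-y/\sqrt k$.

Suppose that $y\le k$ and the sets $\pi_i(\Sigma_{v_i})$ are pairwise disjoint. Then $F(z)$ is a combination of independent Bernoulli variables of mean $1/k$, with positive integer weights summing to $ky$. By (2.3), it dominates a binomial variable with parameters $ky$ and $1/k$. A Poisson variable and a Bernoulli variable, both of mean $1/k$, can be coupled so that the expected excess of the former is at most $1/k^2$. Thus $Q\ge g(y)-y/k$.

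In the remaining case, the sets $\Sigma_{v_i}$ have at most $k^2$ labels each, and two of their projections meet. Apply (5.1) to independent labelings drawn uniformly from the nonempty sets $\Sigma_v$. It shows that this case has probability at most $k^2\cdot k^4\delta$. In this case $g(y)\le k$ and $Q\ge0$.

Combining these estimates and using the convexity of $g$, we obtain

$$\mathbb E[F(z)-t]_+\ge\mathbb E[g(y)]-k^{-1/2}-k^7\delta\ge\mathbb E[\Pi-t]_+-k^{-1/2}-k^7\delta .$$

This proves (b) for selections. □

## 6. Approximation thresholds.

**6.1. The main theorem.** Recall that the *mean-semideviation* of order $p\ge1$ is

$$\rho(X)=\mathbb E[X]+c\,\big\|[X-\mathbb E[X]]_+\big\|_p,\qquad c\in(0,1]. \tag{6.1}$$

It satisfies (A1)–(A5); see [25, Example 4.2].

**Theorem 6.1.** *Let $\rho$ satisfy* (A1)–(A5), *and consider problem* (1.1).

(i) *For selections, spanning trees, and matroid bases, every ratio smaller than $\kappa_1(\rho)$ is NP-hard. Every ratio greater than $\kappa_1(\rho)$ is attained by a randomized algorithm in time $2^{L^{o(1)}}$. Polynomial time suffices if $\kappa_\infty(\rho)<\infty$, if $\rho$ is concave in the distribution, or if $\rho$ has the form* (6.1).

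(ii) *For paths in series-parallel networks of fixed depth $d\ge1$, every ratio smaller than $\kappa_d(\rho)$ is NP-hard. If $\rho$ is concave in the distribution, every greater ratio is attained in randomized polynomial time.*

(iii) *For paths, assignments, and source–sink cuts, every ratio smaller than $\kappa_\infty(\rho)$ is NP-hard. If $\kappa_\infty(\rho)$ is finite, this ratio is attained by any minimizer of the expected cost.*

*Proof.* We begin with the lower bounds. Given $a<\kappa_d(\rho)$, choose $X$ as in (2.5) with $\rho(Z_dX)>a\rho(X)$. Multiply all costs in Theorem 5.1 by $X$, using the product of the two scenario spaces. In case (a), the optimal value is at most $\rho(X)$. In case (b), conditioning on $X$ and using (2.1), we obtain for every $z$

$$\mathrm{CVaR}_\alpha(XF(z))\ge\big[\mathrm{CVaR}_\alpha(Z_dX)-\gamma\,\mathbb E[X]/\alpha\big]_+ .$$

By (2.2) and monotone convergence, the resulting lower bound on $\rho(XF(z))$ tends to $\rho(Z_dX)$ as $\gamma\downarrow0$. It exceeds $a\rho(X)$ for small $\gamma$.

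This proves the lower bound in (ii), and the one for selections. The paths of a network of depth one are exactly its spanning trees, which completes the lower bound in (i). Proposition 2.1 gives the lower bound in (iii) for paths.

The passage to cuts and assignments is standard; see [16]. Interchange series and parallel compositions in the network. An arc set separates the source from the sink in the new network exactly when it contains a path of the original one. By (A2), the optimal values agree.

For assignments, take a left copy of every node except the sink and a right copy of every node except the source. Replace each arc by an edge of the same cost from the left copy of its tail to the right copy of its head. Join the two copies of each inner node at zero cost. A perfect matching then represents a source–sink path together with disjoint cycles, and every path is represented at its own cost. Again the optimal values agree.

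We turn to the upper bounds. If $\hat z$ minimizes the expected cost, then for every $z\in S$,

$$\rho(F(\hat z))\le\kappa_\infty(\rho)\,\mathbb E[F(\hat z)]\le\kappa_\infty(\rho)\,\mathbb E[F(z)]\le\kappa_\infty(\rho)\,\rho(F(z)).$$

This proves (iii). Proposition 3.1 gives (ii) and the concave case of (i). Theorem 4.1 gives the general case of (i).

In the two remaining cases, we apply Proposition 4.1 with a fixed number $r$ of functions, so that the running time is polynomial. Write $W:=\Pi\bar X$ and $Y:=F'(\hat z)/(1+\varepsilon)^3$, and note that $\mathbb E[W]=\mathbb E[\bar X]$.

If $\kappa_\infty(\rho)<\infty$, use the functions $[y-t\,\mathbb E[W]]_+$, with $t$ on the grid of Lemma 4.2. Then (4.2) implies $\rho(Y)\le(1+\varepsilon)\rho(W)$. For (6.1), use $y$ and $[y-\mathbb E[W]]_+^p$. Since $t\mapsto t+c\|[Y-t]_+\|_p$ is nondecreasing, (4.2) implies

$$\rho(Y)\le\mathbb E[W]+c\,\big\|[Y-\mathbb E[W]]_+\big\|_p\le\rho(W).$$

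In both cases, a benchmark that fits an optimal solution yields the ratio $(1+\varepsilon)^7\kappa_1(\rho)$. □

Together with Proposition 2.1, the theorem shows that, unless $\mathrm P=\mathrm{NP}$, the expectation is the only function satisfying (A1)–(A5) for which any of these problems has a polynomial-time approximation scheme.

**6.2. Examples.** The thresholds can be calculated for the classical models.

**Example 6.1 (Conditional Value at Risk).** Let $\rho=\mathrm{CVaR}_\alpha$. By (2.4), the first supremum in (2.5) is attained at $X\equiv1$. Hence

$$\kappa_d(\rho)=\mathrm{CVaR}_\alpha(Z_d),\qquad\kappa_\infty(\rho)=1/\alpha .$$

For $\alpha=0.05$, the minimum in (2.1) for $\Pi$ is attained at $t=3$, and $\kappa_1(\rho)=110/\mathrm e-37=3.466\ldots$. As $\alpha\downarrow0$, the threshold for spanning trees grows like $\ln(1/\alpha)/\ln\ln(1/\alpha)$, while the threshold for paths is $1/\alpha$. The latter value is reached at every depth $d$ with $P(Z_d>0)\le\alpha$.

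**Example 6.2 (Mean-Semideviation).** Let $\rho$ be given by (6.1), and let $\mathbb E[X]=1$. From $\Pi X-1=(\Pi-1)+\Pi(X-1)$, we get

$$\rho(\Pi X)\le\rho(\Pi)+c\,\|\Pi\|_p\,\|[X-1]_+\|_p .$$

It follows that

$$\kappa_1(\rho)=\max\big\{1+c\,\|[\Pi-1]_+\|_p,\ \|\Pi\|_p\big\}.$$

Indeed, the first value is attained at $X\equiv1$. For $p>1$, the second is approached by normalized indicators of rare events. For $p=1$, the two thresholds are $\kappa_1(\rho)=1+c/\mathrm e$ and $\kappa_\infty(\rho)=1+c$. For $p>1$, we have $\kappa_\infty(\rho)=\infty$. In that case matroid bases admit a constant ratio, whereas every constant ratio is NP-hard for paths, assignments, and cuts.

## 7. Assignments with an arbitrary risk function.

When $\kappa_\infty(\rho)=\infty$, the risk-neutral solution can lose a factor as large as $N$. We show that a polylogarithmic factor is possible for assignments in quasi-polynomial time. For the worst-case cost, a factor $\log^{1-\varepsilon}N$ cannot be achieved unless NP has quasi-polynomial algorithms [16].

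We use the expansion of walks into a series-parallel network of logarithmic depth, following the approach to paths in Li et al. [19]. We apply it to systems of augmenting paths and treat the load of each vertex as an additional scenario. Walks of small congestion are then converted into disjoint paths by a flow argument, a device also used in allocation problems [8].

**Theorem 7.1.** *For assignments and for paths, the ratio $O(\log^4(2nN))$ in* (1.1) *is attained by a randomized algorithm in time $L^{O(\log L)}$. This holds for every $\rho$ satisfying* (A1)–(A5), *with constants independent of $\rho$.*

*Proof.* By the reduction in the proof of Theorem 6.1, it suffices to treat assignments. Take $\varepsilon=1/2$ in Lemma 3.1. We run the following procedure for each benchmark, using only edges of $E'$, and abandon a run if its relaxation is infeasible. In the analysis, the benchmark fits an optimal matching $z$. The graph has at most $2n$ vertices. Set

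$$d:=\lceil\log_2n\rceil+2,\qquad q:=\lceil d\ln(4nN)\rceil,\qquad T:=\lceil8\ln(4n)\rceil .$$

Starting from the empty matching, we perform at most $T$ phases.

*The network of a phase.* Let the current matching $M$ leave $k>0$ left vertices free. Direct the edges of $M$ from right to left, with zero cost. Direct all other edges from left to right, with costs $c'_e$. Add a sink with a loop, and an arc to it from each free right vertex, all at zero cost.

The symmetric difference of $M$ and $z$ contains $k$ vertex-disjoint augmenting paths, one from each free left vertex. Their total cost is at most $F'(z)$ in every scenario. They extend to walks of exactly $2^{d-1}$ arcs that end at the sink.

Let $H_0(a,b)$ be the parallel composition of the arcs from $a$ to $b$. Let $H_j(a,b)$ be the parallel composition, over all midpoints $w$, of a copy of $H_{j-1}(a,w)$ followed by a copy of $H_{j-1}(w,b)$. Branches without a path are omitted. The paths of $H_j(a,b)$ represent the walks of $2^j$ arcs from $a$ to $b$. By induction, $H_j(a,b)$ is a parallel composition of networks of depth $j$.

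Compose in series the networks $H_{d-1}(a,\text{sink})$ for all free left vertices $a$. The result has depth $d$ and size $L^{O(\log L)}$. Each of its paths represents $k$ walks, one from every free left vertex.

*Relaxation and rounding.* For a vertex $w$ of the bipartite graph, let the *load* of $w$ be the number of arcs of these walks that leave $w$. It is an additive nonnegative cost. Form the system (3.2) for the new network, with the inherited integer costs and the same $\bar X$. For each $w$, require in addition a random path with marginals $x$ on which the load of $w$ is at most one. These conditions are represented by flows, as in §3.2. The augmenting paths above show that the system is feasible.

Solve it, and draw $q$ independent paths by the random walk. Let $Z$ be the sum of $q$ independent copies of $Z_d$. By Lemma 3.2 and (2.3), the total load of each vertex is dominated by $Z$. Likewise, the total cost $Y$, viewed as a function of the draws and the scenario, satisfies $Y\preceq Z\bar X$.

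Put $\psi_j:=\ln\mathbb E\exp(Z_j/(2d))$. Then $\psi_0=1/(2d)$ and $\psi_j=\exp(\psi_{j-1})-1$. Since $\mathrm e^y-1\le y/(1-y)$ for $0\le y<1$, induction gives $\psi_j\le1/(2d-j)$ for $j\le d$. Consequently,

$$\mathbb E\exp(Z/(2d))\le\exp(q/d). \tag{7.1}$$

*Progress.* By (7.1), a given load exceeds $4q$ with probability at most $\exp(-q/d)\le1/(4n)$. With probability at least $1/2$, all loads are therefore at most $4q$. In that event, any set of vertices of the bipartite graph that meets all $kq$ sampled walks has at least $k/4$ members. By Menger's theorem, the sampled arcs contain at least $k/4$ vertex-disjoint augmenting paths.

Whatever the loads, we augment $M$ along a largest family of such paths, found by a maximum flow computation. The expected number of free left vertices is then at most $7k/8$. After $T$ phases, the matching $\hat z$ is perfect with probability at least $1-n(7/8)^T\ge3/4$.

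*Cost.* A phase increases $F'(M)$ by at most $Y$ in every scenario. For $\alpha\ge1/N$, Jensen's inequality and (7.1) give

$$\mathrm{CVaR}_\alpha(Z)\le2q+2d\ln(1/\alpha)\le4q .$$

By concavity in the distribution and (2.4), the expected value of $\mathrm{CVaR}_\alpha(Y)$, conditional on the earlier phases, is at most $4q\,\mathrm{CVaR}_\alpha(\bar X)$. Subadditivity then yields

$$\mathbb E\,\mathrm{CVaR}_\alpha(F'(\hat z))\le4qT\,\mathrm{CVaR}_\alpha(\bar X).$$

Apply Markov's inequality at the $r:=\lceil\log_2N\rceil+1$ levels $\alpha=\min\{2^j/N,1\}$, $j=0,\dots,r-1$. With probability at least $3/4$,

$$\mathrm{CVaR}_\alpha(F'(\hat z))\le16qTr\,\mathrm{CVaR}_\alpha(\bar X)$$

at all of them. The function $\alpha\mapsto\mathrm{CVaR}_\alpha(X)$ is nonincreasing, and $\alpha\,\mathrm{CVaR}_\alpha(X)$ is nondecreasing. For variables on $\Omega$, the former is constant on $(0,1/N]$. Hence the last inequality holds for all $\alpha\in(0,1]$ with $32$ in place of $16$.

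With probability at least $1/2$, the matching $\hat z$ is both perfect and subject to these bounds. By (2.2) and (3.1), we then have

$$\rho(F(\hat z))\le32\,(3/2)^3\,qTr\,\rho(F(z)).$$

Since $qTr=O(\log^4(2nN))$, the proof is complete. □
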